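# The Gap Between the Two Bayesian AUC Metrics for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) has two Bayesian estimates: the posterior mean of the area (CBAUC) and the area under the posterior mean curve (EBAUC). We determine how they differ. For Gaussian classes with the conjugate prior, they cross exactly once above chance level. The crossing lies above $\Phi(\sqrt3)\approx0.958$ in every dimension and at every sample size, and this constant is optimal. Over all priors, with class sizes $n_1\le n_2$, the largest expected gap is asymptotic to $\log n_1/(2\pi\sqrt{n_1n_2})$. For fixed dimension and comparable class sizes, the same law holds when an arbitrary algorithm trains the classifier on the same data. Without a bound on the dimension, the worst-case gap is $1/2$.

## 1. INTRODUCTION

When data are scarce, a classifier has to be assessed on the sample that trained it. Dalton and Dougherty [1] do this by placing a prior on the class distributions and reporting the posterior mean of the error. Dalton [2] treats the false and true positive rates in the same way, and obtains an ROC curve by moving the threshold. Hassan, Huttunen, Niemi and Tohka [3] call the area under this curve the empirical Bayesian AUC (EBAUC). To avoid the sweep over thresholds, they compute the posterior mean of the AUC in closed form (CBAUC).

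The two metrics behave differently in the experiments of [3], where this is attributed to the use of individual sample values by EBAUC. This leaves a basic question. If the sweep over thresholds is exact, do the metrics agree? If not, which is larger, and how far apart can they be?

They agree, by Fubini's theorem, when the class distributions are independent a posteriori (cf. [2]). A shared covariance matrix destroys that independence. It is known that averaging ROC curves at equal thresholds need not preserve the mean area [4, 5]. We know of no result on the sign or the worst-case size of this effect for a posterior.

Under the conjugate prior, the question leads to the Behrens–Fisher distribution, for which expansions and integral representations are classical [6, 7]. The leading term of such an expansion changes sign at $\sqrt3$, but this settles nothing at a finite sample size. The same constant arises in a different comparison involving Student's test [8]. Unique crossing has also been studied for weighted sums of gamma variables [9].

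In this paper, we answer the question for the conjugate prior (Proposition 1) and for arbitrary priors (Propositions 2–4). The constant $1/(2\pi)$ comes from the factorization norm of the triangular matrix of ones, which is known from operator theory and private counting [10, 11]. The extremal priors make the two class densities fluctuate as Hilbert transforms of each other.

## 2. BAYESIAN AUC GAP

A prior $\Pi$ generates a pair $(F,G)$ of class distributions on $\mathbb R^P$. Given the pair, the training set $D$ consists of $n_1\ge1$ independent observations from $F$ and $n_2\ge1$ from $G$. Put $N=n_1+n_2$. The AUC of the linear classifier with weights $w$ is

$$A_w(F,G)=\iint\Big(\mathbf 1\{w^Tx<w^Ty\}+\tfrac12\mathbf 1\{w^Tx=w^Ty\}\Big)\,dF(x)\,dG(y).$$

Let $\bar F=\mathbb E[F\mid D]$ and $\bar G=\mathbb E[G\mid D]$. At threshold $c$, the posterior mean false and true positive rates are $\bar F(w^Tx>c)$ and $\bar G(w^Tx>c)$. An exact sweep therefore traces the ROC curve of $(\bar F,\bar G)$.

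**Definition 1.** The two metrics and their *gap* are

$$\mathrm{CBAUC}(w)=\mathbb E[A_w(F,G)\mid D],\qquad \mathrm{EBAUC}(w)=A_w(\bar F,\bar G),\qquad \Gamma=\mathrm{CBAUC}-\mathrm{EBAUC}.$$

Exchanging the classes changes only the sign of $\Gamma$, so we assume $n:=n_1\le n_2$. Unconditional expectations average over both the prior and the data.

### 2.1. Closed Forms under the Conjugate Prior

In [3], the classes are $\mathcal N(\mu_1,\Sigma)$ and $\mathcal N(\mu_2,\Sigma)$, with a proper normal-inverse-Wishart prior. Under the posterior, $\Sigma$ is inverse-Wishart with parameters $(\mathbf S^*,\kappa^*)$. Given $\Sigma$, the means are independent with $\mu_j\sim\mathcal N(m_j^*,\Sigma/\nu_j^*)$. For $w\ne0$, set

$$\nu=\kappa^*-P+1,\quad r_j=1+\frac1{\nu_j^*},\quad p=1-q=\frac{r_1}{r_1+r_2},\quad t=\frac{\sqrt\nu\;w^T(m_2^*-m_1^*)}{\sqrt{(r_1+r_2)\,w^T\mathbf S^*w}}.$$

A proper prior has $\kappa>P-1$, and $\kappa^*=\kappa+N$, so $\nu>2$. Let $T_\nu$ be Student's distribution function, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

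**Lemma 1.** *Let $V_1,V_2$ be independent copies of $\nu/\chi^2_\nu$, and let $W=pV_1+qV_2$. Then*

$$\mathrm{CBAUC}=\mathbb E\,\Phi(t/\sqrt{V_1})=T_\nu(t),\qquad \mathrm{EBAUC}=\mathbb E\,\Phi(t/\sqrt W).$$

*Proof.* The posterior law of $\sigma^2=w^T\Sigma w$ is that of $V_1\,w^T\mathbf S^*w/\nu$. Given $\Sigma$, new scores from the two classes are independent with laws $\mathcal N(w^Tm_j^*,r_j\sigma^2)$. Each metric is the probability that the second score exceeds the first. In CBAUC the scores share one draw of $\sigma^2$, and in EBAUC they use independent draws. ∎

The first formula is that of [3]. The second is a Behrens–Fisher distribution function. The gap is thus an odd function $\Gamma(t)$, and it suffices to consider $t>0$.

### 2.2. The Crossing Point

We first show that the sign changes at most once.

**Lemma 2.** *For some $v_0>0$, the function $e^{t^2/(2v_0)}\,\Gamma(t)/t$ is strictly decreasing on $(0,\infty)$ and tends to $-\infty$.*

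*Proof.* Put $\alpha=\nu/2>1$. Let $f,f_1,f_2,g$ be the densities of $V_1,pV_1,qV_2,W$. Then

$$(v^2f)'=(\alpha-(\alpha-1)v)f.$$

The densities $f_1$ and $f_2$ satisfy the same equation with the constant term $\alpha$ replaced by $p\alpha$ and $q\alpha$. With $r=(vf_1)*(vf_2)$, we have

$$v^2g=(v^2f_1)*f_2+f_1*(v^2f_2)+2r.$$

Differentiation gives $(v^2g)'=(\alpha-(\alpha-1)v)g+2r'$, and hence

$$(g/f)'=\frac{2r'}{v^2f}.$$

The function $r$ is proportional to the density of a sum of two independent inverse gamma variables of shape $\alpha-1$. Inverse gamma laws are self-decomposable [12], convolution preserves this property, and every self-decomposable law is unimodal [13]. So $g/f$ is unimodal, and $\{g>f\}$ is an interval.

Let $\Delta(v)=\int_0^v(f-g)$. It vanishes at $0$ and $\infty$, so there is $v_0$ with $\Delta\ge0$ before $v_0$ and $\Delta\le0$ after it. Both signs occur, because $\int\Delta=\mathbb EW-\mathbb EV_1=0$ while $\mathbb E\log W>\mathbb E\log V_1$. Integration by parts yields

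$$e^{t^2/(2v_0)}\frac{\Gamma(t)}t=\frac1{2\sqrt{2\pi}}\int_0^\infty\Delta(v)\,v^{-3/2}\exp\Big(\frac{t^2}2\Big(\frac1{v_0}-\frac1v\Big)\Big)dv.$$

As $t$ grows, the part over $v<v_0$ decreases strictly to $0$, and the part over $v>v_0$ decreases to $-\infty$. ∎

Next, we locate the sign change.

**Lemma 3.** *Let $t>0$. If $t^2\le\frac{3\nu}{\nu-2}$, then $\Gamma(t)>0$. If $\nu\ge4$ and $t^2\ge\frac{3\nu}{\nu-2}\cdot\frac{2\nu+6}{2\nu-1}$, then $\Gamma(t)<0$.*

*Proof.* Let $W_d=\frac{1+d}2V_1+\frac{1-d}2V_2$ and $H(d)=\mathbb E\,\Phi(t/\sqrt{W_d})$. The function $H$ is continuous and $\Gamma=H(1)-H(|p-q|)$. It therefore suffices to find the sign of $H'$ on $(0,1)$.

As in [7], write $V_{1,2}=2\nu/(\chi(1\mp z))$. Here $\chi\sim\chi^2_{2\nu}$, and $z$ is independent of $\chi$ with density proportional to $(1-z^2)^{\nu/2-1}$ on $(-1,1)$. Then $H(d)=\mathbb E\,T_{2\nu}(t/\sqrt R)$, where $R=(1+zd)/(1-z^2)$. With $y=t^2/(2\nu)$ and a constant $c>0$,

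$$H'(d)=-ct\int_{-1}^1z(1-z^2)^{\nu/2-2}R^{\nu-1}(R+y)^{-\nu-1/2}\,\mathrm dz.$$

Substitute $z=(u-d)/(1-ud)$, and define

$$S=1-u^2,\qquad Q=1-ud+yS,\qquad \omega=S^{(\nu-1)/2}Q^{-\nu-1/2},\qquad \langle h\rangle=\int_{-1}^1h\,\omega\,\mathrm du.$$

Since $R=(1-ud)/S$, the powers of $1-ud$ cancel, and

$$H'(d)=-ct\,(1-d^2)^{\nu/2-1}\langle u-d\rangle.\tag{1}$$

Integrating the derivative of $S^{(\nu+1)/2+j}Q^{1/2-\nu}$ over $(-1,1)$ gives, for $j=0,1$,

$$(\nu+1+2j)\langle(u-d)S^j\rangle=(\nu-2-2j)\,y\,\langle uS^{j+1}\rangle-(\tfrac32+2j)\,d\,\langle S^{j+1}\rangle.\tag{2}$$

Put $b=(\nu-2)y$.

In the first case $0<b\le3/2$. The even function $\rho=\nu+1-bS$ is positive and strictly increasing on $[0,1]$. Equation (2) with $j=0$ reads

$$\langle(u-d)\rho\rangle=(b-\tfrac32)\,d\,\langle S\rangle\le0.$$

For $0<u<1$, let $k(u)=(u-d)\omega(u)-(u+d)\omega(-u)$. This is negative for $u\le d$. For $u>d$, it is positive exactly when

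$$\frac{u-d}{u+d}\Big(\frac{1+x}{1-x}\Big)^{\nu+1/2}>1,\qquad x=\frac{ud}{1+yS}.$$

The left side increases with $u$. So $k$ is negative before some $u_0\le1$ and positive after it. Consequently,

$$\rho(u_0)\langle u-d\rangle=\rho(u_0)\int_0^1k<\int_0^1k\rho=\langle(u-d)\rho\rangle\le0,$$

and (1) gives $H'>0$.

In the second case, $\omega(u)\ge\omega(-u)$ for $u>0$ gives $\langle uS^2\rangle\ge0$. Also $\langle S^2\rangle<\langle S\rangle$. Equation (2) with $j=1$ therefore implies

$$\langle uS\rangle>\frac{2\nu-1}{2\nu+6}\,d\,\langle S\rangle.$$

The hypothesis says that $b\,\frac{2\nu-1}{2\nu+6}\ge\frac32$. Equation (2) with $j=0$ now gives $\langle u-d\rangle>0$, so $H'<0$. ∎

The following lemma transfers the lower bound to the AUC scale.

**Lemma 4.** *For every $\nu>2$, $\;T_\nu\big(\sqrt{3\nu/(\nu-2)}\big)>\Phi(\sqrt3)$.*

*Proof.* Let $\phi(v)=\Phi(\sqrt{3/v})$ and $\eta(v)=v^{-1}e^{1-1/v}$. The left side is $\mathbb E\phi(V)$, where $V=(\nu-2)/\chi^2_\nu$ has density $f\propto v^{-2}\eta^{\nu/2-1}$. Up to positive constants, $\phi'=-\eta^{3/2}$ and $(v-1)f=-(\eta^{\nu/2-1})'$.

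Let $a(v)$ be the average of $\eta^{3/2}$ between $1$ and $v$. Then, for some $c>0$,

$$\mathbb E\phi(V)-\phi(1)=c\int_0^1\big(a(v_-)-a(v_+)\big)\,d(h^{\nu/2-1}),$$

where $v_-<1<v_+$ are the solutions of $\eta=h$.

These pairs are parametrized by $v_\pm(s)=\int_0^1e^{\pm s\tau}d\tau$ for $s>0$, since $\log(v_+/v_-)=s=1/v_--1/v_+$. Both functions are strictly convex and equal $1$ at $s=0$. Hence, for $0<s'<s$,

$$\frac{v_+(s')-1}{v_+(s)-1}<\frac{s'}s<\frac{1-v_-(s')}{1-v_-(s)}.$$

Thus $\eta$ exceeds each intermediate level on a larger fraction of $[v_-,1]$ than of $[1,v_+]$. This gives $a(v_-)>a(v_+)$. ∎

We can now state the answer for the conjugate prior.

**Proposition 1.** *There is a number $c^*=c^*(\nu,p)\in(\Phi(\sqrt3),1)$ such that, for every dataset and every $w\neq0$,*

$$\mathrm{CBAUC}>\mathrm{EBAUC}\ \text{ if }\ \tfrac12<\mathrm{CBAUC}<c^*,\qquad \mathrm{CBAUC}<\mathrm{EBAUC}\ \text{ if }\ \mathrm{CBAUC}>c^*.$$

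*Uniformly in $p$, $c^*=\Phi(\sqrt3)+O(1/\nu)$. Moreover,*

$$|\Gamma|\le\frac{M}{8(\nu-1)}<\frac{0.069}{\nu-1},\qquad M=\max_s|3s-s^3|\,\varphi(s),\tag{3}$$

*and the constant $M/8$ cannot be reduced.*

*Proof.* By Lemmas 2 and 3, $\Gamma$ has exactly one positive zero $t^*$. Take $c^*=T_\nu(t^*)$. The claims on $c^*$ follow from Lemmas 3 and 4 and from $T_\nu=\Phi+O(1/\nu)$.

For (3), let $\phi(v)=\Phi(t/\sqrt v)$. With $s=t/\sqrt v$, we have $4v^2\phi''(v)=(3s-s^3)\varphi(s)$. Both functions $\pm\phi(v)-\frac M4\log v$ are therefore convex, and Jensen's inequality gives

$$|\Gamma|\le\tfrac M4\,\mathbb E\log(W/V_1).$$

The expectation is concave in $p$ and symmetric about $1/2$, so it is largest at $p=1/2$. There $W/V_1=1/(1+z)$, with $z$ as in Lemma 3, and $1-z^2\sim\mathrm{Beta}(\nu/2,1/2)$. By concavity of the digamma function $\psi$,

$$\mathbb E\log\frac W{V_1}=\tfrac12\Big[\psi\big(\tfrac{\nu+1}2\big)-\psi\big(\tfrac\nu2\big)\Big]\le\tfrac14\Big[\psi\big(\tfrac{\nu+1}2\big)-\psi\big(\tfrac{\nu-1}2\big)\Big]=\frac1{2(\nu-1)}.$$

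For sharpness, take $p=1/2$, fix $t$, and let $\nu\to\infty$. The variables $V_1$ and $W$ have a common mean tending to $1$, variances asymptotic to $2/\nu$ and $1/\nu$, and third absolute central moments $O(\nu^{-3/2})$. Since $\phi'''$ is bounded, Taylor's theorem gives $\nu\Gamma(t)\to(3t-t^3)\varphi(t)/8$. This equals $M/8$ at $t^2=3-\sqrt6$. ∎

### 2.3. Arbitrary Priors

We now drop all assumptions on $\Pi$. To remove ties, attach an independent uniform variable to each observation. Order the observations first by $w^Tx$ and then by this variable, and write $x\prec y$ for the order. This changes neither the posterior nor $A_w$. We keep the symbols $F,G,D$ for the extended objects.

For a bounded kernel $k(x,y)$ determined by $D$, let

$$\Gamma[k]=\mathbb E[(F\otimes G)k\mid D]-(\bar F\otimes\bar G)k.$$

This is linear in $k$, and $\Gamma=\Gamma[\mathbf 1\{x\prec y\}]$. Put $\lambda=\sqrt{n_1/n_2}\le1$.

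**Lemma 5.** *Let $k(x,y)=u(x)^Tv(y)$, where $u,v$ are bounded vector functions determined by $D$. For any vectors $\hat u,\hat v$ determined by $D$, put $\mathbf U=\int u\,dF-\hat u$ and $\mathbf V=\int v\,dG-\hat v$. Then*

$$|\Gamma[k]|\le\frac1{4\lambda}\,\mathbb E\Big[\max_\pm\|\lambda\mathbf U\pm\mathbf V\|^2\;\Big|\;D\Big].$$

*Proof.* We have $\Gamma[k]=\operatorname{Tr}\operatorname{Cov}(\mathbf U,\mathbf V\mid D)$. Hence $4\lambda\Gamma[k]$ is the difference of the total conditional variances of $\lambda\mathbf U+\mathbf V$ and $\lambda\mathbf U-\mathbf V$. Each lies between zero and the conditional expectation in the statement. ∎

We apply this to the square-root factorization of the triangular matrix [11]. Let $c_h=4^{-h}\binom{2h}h$ for $h\ge0$, and $c_h=0$ for $h<0$. For $1\le i,j\le\ell$, define the vectors $u_i=(c_{h-i})_{h=1}^\ell$ and $v_j=(c_{j-h})_{h=1}^\ell$. Since $\sum c_hx^h=(1-x)^{-1/2}$ and $c_h^2\le1/(\pi h)$ for $h\ge1$, we have for $\ell\ge2$

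$$u_i^Tv_j=\mathbf 1\{i\le j\},\qquad \|u_i\|^2,\ \|v_j\|^2\le\gamma_\ell:=1+\frac{1+\log(\ell-1)}\pi.\tag{4}$$

We also use Massart's bound [14]: the Kolmogorov statistic of $m$ observations exceeds $x$ with probability at most $2e^{-2mx^2}$. In particular, its second moment is at most $1/m$.

**Proposition 2.** *Fix $w\ne0$. For every prior and all $P,n_1,n_2$,*

$$\mathbb E|\Gamma|\le\frac1{\sqrt{n_1n_2}}\Big(\frac{\log n}{2\pi}+7\Big).\tag{5}$$

*As $n\to\infty$, uniformly in $P$ and in $n_2\ge n$,*

$$\sup_\Pi\mathbb E|\Gamma|=\frac{\log n+O(\log\log n)}{2\pi\sqrt{n_1n_2}}.$$

*Proof. Upper bound.* The class-1 observations cut the ordered space into $\ell=n+1$ cells $I_1,\dots,I_\ell$. Let $i(x)$ be the index of the cell containing $x$. Given $(F,G)$, the vector $(F(I_i))_i$ is uniform on the simplex, and the class-2 empirical measure $\hat G$ is independent of the cells. Write

$$\mathbf 1\{x\prec y\}=k_1-k_0,\qquad k_1=\mathbf 1\{i(x)\le i(y)\},\qquad k_0=\mathbf 1\{i(x)=i(y),\ y\preceq x\}.$$

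For $k_1$, apply Lemma 5 and (4) with $\hat u=\ell^{-1}\sum u_i$ and $\hat v=\int v_{i(y)}\,d\hat G$. The Dirichlet covariance formula gives $\mathbb E\|\mathbf U\|^2\le\gamma_\ell/(n+2)$, and $\mathbb E\|\mathbf V\|^2\le\gamma_\ell/n_2$. Further,

$$\mathbf U^T\mathbf V=\int h\,d(G-\hat G),\qquad h(y)=\sum_{i\le i(y)}\big(F(I_i)-1/\ell\big).$$

The function $|h|$ is bounded by the class-1 Kolmogorov statistic, because $j/\ell\in[(j-1)/n,\,j/n]$ for $1\le j\le n$. Hence $\mathbb E(\mathbf U^T\mathbf V)^2\le1/(n_1n_2)$. Expanding the square in Lemma 5 gives

$$\mathbb E|\Gamma[k_1]|\le\frac{\gamma_\ell+1}{2\sqrt{n_1n_2}}.$$

For $k_0$, let $\omega_i$ be the supremum of $|G-\hat G|$ over the initial segments of $I_i$. Let $M_i$ be the number of class-2 observations in $I_i$, and let $K_i$ be their Kolmogorov statistic within that cell. Then

$$\omega_i\le M_iK_i/n_2+|M_i/n_2-G(I_i)|.$$

Given $G$ and the cells, each term on the right has second moment at most $G(I_i)/n_2$. Thus $\mathbb E\sum\omega_i^2\le4/n_2$. By Jensen's inequality,

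$$\mathbb E\sum\bar F(I_i)^2\le\mathbb E\sum F(I_i)^2=\frac2{n+2}.$$

Since $\Gamma[k_0]=\mathbb E[((F-\bar F)\otimes(G-\hat G))k_0\mid D]$, the Cauchy–Schwarz inequality yields

$$\mathbb E|\Gamma[k_0]|\le\mathbb E\sum_i\big(F(I_i)+\bar F(I_i)\big)\omega_i\le\frac{4\sqrt2}{\sqrt{n_1n_2}}.$$

As $1+\frac1{2\pi}+4\sqrt2<7$, this proves (5).

*Lower bound.* Place both classes on the segment $\{sw/\|w\|^2:0\le s\le1\}$, so that $s$ is the score. Let $\varepsilon=1/\log n$ and $K=\lfloor n/\log^4n\rfloor$. For $\theta=(a_k,b_k)_{k\le K}$, put

$$\xi=\sqrt2\sum_k(a_k\cos2\pi ks+b_k\sin2\pi ks),\qquad \zeta=\sqrt2\sum_k(a_k\sin2\pi ks-b_k\cos2\pi ks).$$

Define $\|\theta\|_*=\max(\|\xi\|_\infty,\|\zeta\|_\infty)$. For $\|\theta\|_*\le\varepsilon$, give the classes the densities $1+\xi$ and $1+\lambda\zeta$.

By orthogonality, the AUC equals an affine function of $\theta$ plus $\lambda\sum_k(a_k^2+b_k^2)/(2\pi k)$. The densities are affine in $\theta$, so $(\bar F,\bar G)$ is the pair with parameter $\mathbb E[\theta\mid D]$. Therefore

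$$\Gamma=\lambda\sum_{k\le K}\frac{\operatorname{Var}(a_k\mid D)+\operatorname{Var}(b_k\mid D)}{2\pi k}.\tag{6}$$

It remains to choose the prior. For independent $\mathcal N(0,\tau^2)$ coordinates, the Salem–Zygmund bound gives $\mathbb E\|\theta\|_*\le C\tau\sqrt{K\log K}$ [15, Ch. 6]. Take $\tau^2=c\varepsilon^2/(K\log K)$, with $c$ so small that $\|\theta\|_*\le\varepsilon/2$ has probability at least $1/2$. Let the prior density $\rho$ be proportional to this Gaussian density times $\beta^2$, where

$$\beta(\theta)=\min\{1,(2-2\|\theta\|_*/\varepsilon)_+\}.$$

The density $\rho$ is Lipschitz and supported on $\{\|\theta\|_*\le\varepsilon\}$. Since $|\partial_j\beta|\le2\sqrt2/\varepsilon$,

$$J_j:=\int\frac{(\partial_j\rho)^2}\rho\le\frac{128}{\varepsilon^2}+\frac4{\tau^2}=O(n/\log n).$$

The Fisher information of $D$ for the coordinate $\theta_j$ satisfies

$$\mathcal I_j\le\frac{n_1+\lambda^2n_2}{1-\varepsilon}=\frac{2n}{1-\varepsilon}.$$

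The van Trees inequality [16] states that $\mathbb E\operatorname{Var}(\theta_j\mid D)\ge1/(\mathbb E\mathcal I_j+J_j)$. Substituting into (6), we obtain

$$\mathbb E\Gamma\ge\frac{\lambda\log K}{2\pi n}\big(1-O(1/\log n)\big)=\frac{\log n-O(\log\log n)}{2\pi\sqrt{n_1n_2}}.\qquad∎$$

### 2.4. Trained Classifiers

The metrics are meant for classifiers fitted to $D$. A *training rule* is any measurable map $D\mapsto w(D)$, including one designed to make the gap large. In fixed dimension, training does not change even the leading constant.

**Proposition 3.** *Fix $P$, and let $n\to\infty$ with $n_2/n_1$ bounded. Then*

$$\sup_{\Pi,\;w(\cdot)}\mathbb E\,|\Gamma(w(D))|=(1+o(1))\,\frac{\log n}{2\pi\sqrt{n_1n_2}}.$$

*Proof.* Constant rules give the lower bound, by Proposition 2. All estimates below are uniform in the prior and the rule.

*Reduction to finite supports.* We use a large auxiliary sample, as in [17]. Define a new prior by replacing $F$ and $G$ with the empirical measures of $n^4$ draws from each. Consider the joint law of $D$ and one new observation from each class. It changes by $O(n^{-2})$ in total variation, since this bounds the probability that an auxiliary draw is selected twice.

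The conditional law of the new pair given $D$ then changes by $O(n^{-2})$ in expected total variation. The gap is a 3-Lipschitz function of that conditional law, so $\mathbb E|\Gamma|$ changes by $O(n^{-2})$.

We may thus assume that each class, before tie-breaking, has at most $n^4$ support points. The weak orderings of these points by $w^Tx$ correspond to the faces of an arrangement of $O(n^8)$ hyperplanes in $\mathbb R^P$. There are at most $n^a$ of them, where $a=a(P)$.

*Decomposition.* Fix $\varepsilon\in(0,1/2)$ and an integer $B$. Call the first $m=\lfloor\varepsilon n\rfloor$ observations of each class the pilot sample. Let $\hat F,\hat G$ be the empirical measures of the remaining observations. In Lemma 5 we take $\hat u=\int u\,d\hat F$ and $\hat v=\int v\,d\hat G$.

For each $w$, the pilot sample defines $2m+1$ cells $I_i$. Group them into at most $B$ blocks of at most $\ell=\lceil(2m+1)/B\rceil$ consecutive cells, and let $b(x)$ be the block index. With $k_0$ as before,

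$$\mathbf 1\{x\prec y\}=k_2+k_1-k_0,\qquad k_2=\mathbf 1\{b(x)<b(y)\},\qquad k_1=\mathbf 1\{b(x)=b(y),\ i(x)\le i(y)\}.$$

Let $Z_w=\sum_i(F(I_i)^2+G(I_i)^2)\le2$. Fix $(F,G)$ and one ordering. Refining a partition lowers a sum of squared masses. So each of the two sums in $Z_w$ is stochastically bounded by $\sum E_i^2/(\sum E_i)^2$, for $m+1$ independent standard exponentials $E_i$. These have all moments, so the ratio exceeds $3/m$ with probability smaller than any power of $1/m$. By a union bound, the event

$$\mathcal E=\{\max_wZ_w\le6/m\}$$

has probability $1-O(n^{-2})$.

*The kernels $k_0$ and $k_2$.* Both terms that define $\Gamma[k_0]$ lie between $0$ and $\mathbb E[Z_{w(D)}\mid D]/2$. Hence $\mathbb E|\Gamma[k_0]|=O(1/n)$.

For $k_2$, use $u(x)=(\mathbf 1\{b(x)<b\})_{b\le B}$ and $v(y)=(\mathbf 1\{b(y)=b\})_{b\le B}$. Each coordinate of $\mathbf U$ or $\mathbf V$ is an empirical deviation on an order interval. As $w$ varies, these intervals form a VC class whose dimension depends only on $P$. The supremum of the deviation over such a class has second moment $O(1/n)$ [18, Thms. 2.6.7, 2.14.1]. Lemma 5 gives $\mathbb E|\Gamma[k_2]|=O(1/n)$.

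*The kernel $k_1$.* Use (4) in a separate copy of $\mathbb R^\ell$ for each block, and write $\gamma=\gamma_\ell=\pi^{-1}\log n+O(1)$. Condition on $(F,G)$ and on a pilot sample in $\mathcal E$.

For one ordering and one sign, $Y=\lambda\mathbf U\pm\mathbf V$ is a sum of independent centered vectors of norm at most $L=O(\sqrt\gamma/n)$, and

$$\mathbb E\|Y\|^2\le s^2:=\frac{2\gamma}{(1-\varepsilon)n_2}.$$

We next bound the largest eigenvalue $\sigma^2$ of $\operatorname{Cov}Y$. For two cells in one block with $|i-j|=h$, the inequality $c_k\le(k+1)^{-1/2}$ gives

$$v_i^Tv_j\le(h+1)^{-1/4}\sum_{k<\ell}(k+1)^{-3/4}\le4\big(\ell/(h+1)\big)^{1/4}.$$

Thus $\sum_j(v_i^Tv_j)^2\le64\ell$. For large $n$, the Hilbert–Schmidt norm therefore satisfies

$$\Big\|\int vv^TdG\Big\|_{\rm HS}^2=\sum_{i,j}G(I_i)G(I_j)(v_i^Tv_j)^2\le64\,\ell Z_w\le C/B.$$

The same holds for $u$ and $F$. Consequently $\sigma^2\le C'B^{-1/2}s^2/\gamma$, with $C'$ an absolute constant.

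The Klein–Rio inequality [19], applied to the norm of such a sum, states that

$$\mathbb P(\|Y\|\ge\mathbb E\|Y\|+x)\le\exp\Big(-\frac{x^2}{2\sigma^2+4L\,\mathbb E\|Y\|+3Lx}\Big).$$

Take $x=\varepsilon s$. Since $Ls=o(1/n)$, the bound is at most $\exp(-c\,\varepsilon^2\sqrt B\,\gamma)$ for large $n$, with $c$ absolute. Choose $B=B(P,\varepsilon)$ so that this is at most $n^{-a-2}$.

Now take a union bound over orderings and signs. On the exceptional events, use the deterministic bound $\|Y\|^2\le16\gamma$. This gives

$$\mathbb E\max_{w,\pm}\|Y\|^2\le(1+\varepsilon)^2s^2+O(\gamma n^{-2}).$$

Applying Lemma 5 and adding the three kernels, we arrive at

$$\mathbb E|\Gamma(w(D))|\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\cdot\frac{\log n}{2\pi\sqrt{n_1n_2}}+O(1/n).$$

Let $n\to\infty$, and then $\varepsilon\to0$. ∎

Some restriction on the dimension is necessary. The construction below uses polynomial secret sharing [20]. The idea of using codes to keep a posterior uncertain in a data-dependent direction is Elder's [21].

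**Proposition 4.** *For all $n_1,n_2$, the supremum of $\mathbb E|\Gamma(w(D))|$ over dimensions, priors and training rules is $1/2$.*

*Proof.* Given $D$, draw two independent pairs $(x,y)$ and $(x',y')$ from $\mathbb E[F\otimes G\mid D]$. If $x\prec y$ and $x'\prec y'$, then $x\prec y'$ or $x'\prec y$. Hence $\mathrm{CBAUC}^2\le2\,\mathrm{EBAUC}$, which implies $\Gamma\le1/2$. Replacing $w$ by $-w$ gives $\Gamma\ge-1/2$.

For the converse, take a large prime $L$ and disjoint sets $A_1,A_2\subset\mathbb F_L$ of size $(L-1)/2$. Let $h$ be a uniformly random polynomial of degree at most $N$ over $\mathbb F_L$. An observation of class $j$ is the basis vector of $\mathbb R^{L^2}$ indexed by $(a,h(a))$, with $a$ uniform on $A_j$.

With probability $1-O(N^2/L)$, the observed values of $a$ are distinct. The posterior is then uniform on $L$ polynomials $h_1,\dots,h_L$, which take different values at every unobserved $a$. For unobserved $a\in A_j$, give the coordinate $(a,h_i(a))$ the weight $2i+j$. Give all other coordinates weight zero.

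Under each $h_i$ the AUC is $1-O(N/L)$, and hence so is CBAUC. For independent uniform indices $i,i'$,

$$\mathrm{EBAUC}=\mathbb P(i\le i')+O(N/L)=\tfrac12+O(N/L).$$

Let $L\to\infty$. ∎

## 3. NUMERICAL CONSEQUENCES

The experiments of [3] use $\kappa=P+2$, so $\nu=N+3$. Table 1 evaluates Lemma 3 and (3) at sample sizes used there. Its entries are proved bounds and involve no simulation.

*Table 1. The crossing point and the largest gap, for any dimension and class balance.*

| Training samples $N$ | Interval containing $t^*$ | Bound on $\lvert\Gamma\rvert$ |
|---|---|---|
| 20 | (1.812, 1.949) | 0.0032 |
| 50 | (1.765, 1.824) | 0.0014 |
| 100 | (1.749, 1.779) | 0.00068 |
| 200 | (1.740, 1.756) | 0.00035 |

These bounds hold for every dataset, whether or not it comes from the Gaussian model. A larger difference between computed values must come from the implementation, such as the threshold grid, or from different model settings.

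By Lemma 1, both metrics are strictly increasing functions of the same statistic $t$. Under the conjugate prior, exact EBAUC therefore uses no information beyond that in CBAUC, and the two select the same linear classifier.

## 4. Conclusions

CBAUC and EBAUC are different quantities even when both are computed exactly. Under the conjugate prior, CBAUC is the larger whenever it lies between $1/2$ and $\Phi(\sqrt3)$. The order reverses exactly once above that range, and the gap is $O(1/N)$.

Over all priors, the worst expected gap gains a logarithmic factor with sharp constant $1/(2\pi)$. For comparable class sizes, training leaves this law unchanged in fixed dimension. In unrestricted dimension, training can bring the gap arbitrarily close to $1/2$. We have not determined the worst case for trained classifiers when $P$ grows at a prescribed rate with $N$.

## References

[1] L. A. Dalton, E. R. Dougherty, Bayesian minimum mean-square error estimation for classification error, Part II, IEEE Trans. Signal Process. 59 (2011).

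[2] L. A. Dalton, Optimal ROC-based classification and performance analysis under Bayesian uncertainty models, IEEE/ACM Trans. Comput. Biol. Bioinform. 13 (2016).

[3] S. S. Hassan, H. Huttunen, J. Niemi, J. Tohka, Bayesian receiver operating characteristic metric for linear classifiers, Pattern Recognit. Lett. (2019), arXiv:1908.08771.

[4] T. Fawcett, An introduction to ROC analysis, Pattern Recognit. Lett. 27 (2006).

[5] W. Chen, F. W. Samuelson, The average receiver operating characteristic curve in multireader multicase imaging studies, Br. J. Radiol. 87 (2014).

[6] R. A. Fisher, The asymptotic approach to Behrens's integral, Ann. Eugenics 11 (1941).

[7] H. Ruben, On the distribution of the weighted difference of two independent Student variables, J. R. Stat. Soc. B 22 (1960).

[8] N. K. Bakirov, G. J. Székely, Student's t-test for Gaussian scale mixtures, J. Math. Sci. 139 (2006).

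[9] Y. Yu, On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables, arXiv:1607.02689.

[10] R. Mathias, The Hadamard operator norm of a circulant and applications, SIAM J. Matrix Anal. Appl. 14 (1993).

[11] H. Fichtenberger, M. Henzinger, J. Upadhyay, Constant matters: fine-grained error bound on differentially private continual observation, ICML (2023).

[12] C. Halgreen, Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions, Z. Wahrsch. Verw. Gebiete 47 (1979).

[13] M. Yamazato, Unimodality of infinitely divisible distribution functions of class L, Ann. Probab. 6 (1978).

[14] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990).

[15] J.-P. Kahane, Some Random Series of Functions, 2nd ed., Cambridge University Press, 1985.

[16] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

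[17] L. Devroye, Bounds for the uniform deviation of empirical measures, J. Multivariate Anal. 12 (1982).

[18] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[19] T. Klein, E. Rio, Concentration around the mean for maxima of empirical processes, Ann. Probab. 33 (2005).

[20] A. Shamir, How to share a secret, Commun. ACM 22 (1979).

[21] S. Elder, Challenges in Bayesian adaptive data analysis, arXiv:1604.02492.
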